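# STABILITY OF NEWTON AND QUASI-NEWTON SEQUENCES FOR VARIATIONAL INCLUSIONS WITHOUT A LIPSCHITZ DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract** For the inclusion $v\in f(x)+F(x)$, Dontchev proved that the map from the starting point and $v$ to the Newton sequences inherits Aubin continuity and Lipschitzian localization from the solution map. His theorem and its extensions use a Lipschitz derivative. We allow $\nabla f$ to have any concave modulus of continuity $\omega$. Over all such problems whose solution map has a Lipschitzian localization, we find the worst-case modulus of the Newton map up to constants. This map is always Lipschitz exactly when $\omega(t)=O(t)$, and always Hölder exactly when $\omega(t)\le t^{1-K/\log\log(1/t)}$ for some $K$ and small $t$. We then show that the Lipschitzian localization theorem holds under much weaker smoothness for methods that use only values of $f$. For a finite-difference Newton method in $\mathbf R^n$, strict differentiability at one point suffices. For the Broyden, PSB, DFP and BFGS methods in Hilbert space, a Dini continuous derivative suffices, with the usual symmetry and definiteness assumptions. Under Aubin continuity we obtain the corresponding estimates for sequences whose steps are bounded by a multiple of the residual.

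**Keywords:** Newton's method, quasi-Newton methods, generalized equations, Aubin continuity, modulus of continuity.

## 1. INTRODUCTION

This paper concerns the dependence of whole iteration sequences on the data of the inclusion

$$v\in f(x)+F(x).\tag{1}$$

Here $f$ is a function and $F$ is a set-valued map with closed graph, both acting from a real Banach space $X$ to a real Banach space $Y$. Let $\mathbf S(v)$ be the set of solutions of (1), and fix $x^*\in\mathbf S(v^*)$. Throughout, $f$ is *strictly differentiable* at $x^*$ with derivative $A$. This means that for each $\varepsilon>0$ the function $f-A$ is $\varepsilon$-Lipschitz on some neighborhood of $x^*$.

As an illustration we use the problem

$$\min\,[g(x)-\langle v,x\rangle]\quad\text{subject to } x\in\Omega,\tag{2}$$

where $\Omega\subset\mathbf R^n$ is a convex polyhedron. Its stationary points are described by (1) with $f=\nabla g$ and the normal cone map $F=N_\Omega$.

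Newton's method for (1), which for (2) is sequential quadratic programming (SQP), is

$$v\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots\tag{3}$$

Let $\mathbf N(x,v)$ be the set of sequences $\xi=\{x_1,x_2,\dots\}$ that satisfy (3) with $x_0=x$. We use the norm $\|\xi\|_\infty=\sup_{k\ge1}\|x_k\|$ and write $\xi^*=\{x^*,x^*,\dots\}$.

For $f\in C^2$ in finite dimensions, Dontchev [5, Theorems 4.2, 4.3 and 5.3] proved three facts:

- Aubin continuity passes from $\mathbf S$ to $\mathbf N$.
- It passes back to $\mathbf S$ from the submap of convergent sequences.
- $\mathbf N$ has a Lipschitzian localization if and only if $\mathbf S$ has one.

Dontchev and Rockafellar [6], and Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [2], extended these results to Banach spaces and to a parameter inside $f$. They too assume a Lipschitz derivative. The underlying theorems for $\mathbf S$, due to Lyusternik, Graves and Robinson, need only strict differentiability; see [7, 12]. Our subject is this gap. As in [5], the inclusion is perturbed only through $v$.

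Section 2 contains estimates for a single step. In Section 3 we extend Dontchev's theorems to derivatives with an arbitrary concave modulus of continuity $\omega$. The estimate is given by a scalar recursion, and it reduces to his when $\omega$ is linear.

In Section 4 we show that this estimate is attained up to constants, and we find the exact thresholds for Lipschitz and Hölder continuity of $\mathbf N$. For $\omega(t)=t^\alpha$, $0<\alpha<1$, a perturbation of size $\delta$ can move the Newton sequence of a regular scalar equation by

$$\exp\big(-c(\log 1/\delta)^\theta\big),\qquad \theta=\frac{\log(1+\alpha)}{\log(1+1/\alpha)}<1,$$

and this exponent $\theta$ is sharp. Thus a Hölder derivative does not give a Hölder Newton map.

In Sections 5–7 we recover Lipschitz continuity by replacing $\nabla f(x_k)$ with operators built from values of $f$. We give two conditions on the update rule under which the iteration map has a Lipschitzian localization if and only if $\mathbf S$ has one, with the same Lipschitz modulus in $v$. They hold for a finite-difference rule on $\mathbf R^n$ under strict differentiability alone, and this rule retains the R-order of Newton's method. They also hold for the Broyden, PSB, DFP and BFGS rules in Hilbert space if $\nabla f$ is Dini continuous. The last three rules need a symmetric derivative, and the last two need $A$ positive definite. Under Aubin continuity the estimate holds for sequences with steps bounded by a multiple of the residual. An example shows that it fails for arbitrary sequences.

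Convergence in these settings has been studied before; see [11] for (3) with a Hölder derivative and [1] for quasi-Newton methods under metric regularity. The input-to-state estimates in [4] bound the distance from the iterates to a solution, whereas we compare two runs with each other. The closest precedent for our secant results is the work of Griewank, Bischof, Corliss, Carle and Williamson [9]. For smooth equations, they prove convergence of the parameter derivatives of secant iterates. The idea that small steps compensate for the sensitivity of secant matrices is present there. We also use the bounded deterioration technique of Broyden, Dennis and Moré [3]. Difference increments proportional to a residual are classical [10], and step-length restrictions are standard for nonisolated solutions [8].

We write $B_r(z)$ for the closed ball with center $z$ and radius $r$, in any of the spaces involved. Logarithms are natural. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Such a function is subadditive, and $\omega(t)/t$ is nonincreasing. We say that $\nabla f$ *has modulus* $\omega$ if $f$ is differentiable near $x^*$ and

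$$\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)\quad\text{for } x,x' \text{ near } x^*.\tag{4}$$

Every $C^1$ function on $\mathbf R^n$ satisfies (4) for some $\omega$.

## 2. AUBIN CONTINUITY OF ONE STEP

**Definition 2.1** *Let $\Gamma$ be a set-valued map and $z^*\in\Gamma(y^*)$. The map is Aubin continuous at $(y^*,z^*)$ if there are $a,c>0$ such that, for $y,y'\in B_a(y^*)$ and $z\in\Gamma(y)\cap B_a(z^*)$, some $z'\in\Gamma(y')$ satisfies $\|z-z'\|\le c\|y-y'\|$. The infimum of such $c$ is denoted by $\operatorname{lip}\Gamma$. The map has a Lipschitzian localization at $(y^*,z^*)$ if, for some $a>0$, the map $y\mapsto\Gamma(y)\cap B_a(z^*)$ is a Lipschitz function near $y^*$.*

These properties are always understood at the reference points. For a bounded linear operator $H:X\to Y$ put

$$\mathbf P(v,x,H)=\{z\mid v\in f(x)+H(z-x)+F(z)\},\qquad \rho(H,x,z)=\|f(z)-f(x)-H(z-x)\|.$$

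Given $\varepsilon>0$, the function $f-H$ is $\varepsilon$-Lipschitz near $x^*$ for all $H$ near $A$. Hence, for triples near $(A,x^*,x^*)$,

$$\rho(H,x,z)\le\varepsilon\|z-x\|,\tag{5}$$

$$|\rho(H,x,z)-\rho(H',x',z')|\le\|H-H'\|\,\|z-x\|+\varepsilon(\|x-x'\|+\|z-z'\|).\tag{6}$$

The following form of the Lyusternik–Graves theorem is standard; compare [5, Lemmas 4.1 and 5.1].

**Lemma 2.1** *Let $\mathbf S$ be Aubin continuous and $\gamma>\operatorname{lip}\mathbf S$. There is $a_0>0$ with the following property. If $x\in B_{a_0}(x^*)$, $H\in B_{a_0}(A)$, $y,y'\in B_{a_0}(v^*)$ and $z\in\mathbf P(y,x,H)\cap B_{a_0}(x^*)$, then some $z'\in\mathbf P(y',x,H)$ satisfies $\|z-z'\|\le\gamma\|y-y'\|$.*

*If $\mathbf S$ has a Lipschitzian localization, then $a_0$ can be chosen so that, in addition, each set $\mathbf P(y,x,H)\cap B_{a_0}(x^*)$ has at most one point.*

**Proof.** Take $\kappa\in(\operatorname{lip}\mathbf S,\gamma)$ and $\varepsilon\in(0,1/4]$ with $\kappa\le\gamma(1-\kappa\varepsilon)$. Choose $a$ so that $\mathbf S$ is Aubin continuous with constants $a,\kappa$ and $f-A$ is $(\varepsilon/2)$-Lipschitz on $B_a(x^*)$. Let $a_0=\min\{\varepsilon/2,\ a/(2+2\gamma)\}$.

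On $B_a(x^*)$ the function $R(z)=f(z)-f(x)-H(z-x)$ is $\varepsilon$-Lipschitz and has norm at most $a/2$. Moreover, $z\in\mathbf P(y,x,H)$ if and only if $z\in\mathbf S(y+R(z))$. Starting with $z_0=z$, Aubin continuity gives successively

$$z_{j+1}\in\mathbf S(y'+R(z_j)),\qquad\|z_{j+1}-z_j\|\le\kappa(\kappa\varepsilon)^j\|y-y'\|.$$

These points stay within $\gamma\|y-y'\|\le2\gamma a_0$ of $z$, hence in $B_a(x^*)$. Since $F$ has closed graph, their limit is the required $z'$.

If $\mathbf S$ has a localization with Lipschitz constant $c$, take also $\varepsilon<1/c$ and $a$ smaller than the radii of that localization. Two points $z,z'$ of $\mathbf P(y,x,H)\cap B_{a_0}(x^*)$ then satisfy $\|z-z'\|\le c\varepsilon\|z-z'\|$, so they coincide. □

**Corollary 2.1** *Let $\mathbf S$ be Aubin continuous, $\gamma>\operatorname{lip}\mathbf S$ and $\varepsilon>0$. For all sufficiently small $a\in(0,a_0]$ the following holds. Let $x,x',z\in B_a(x^*)$, $H,H'\in B_a(A)$, $v,v'\in B_a(v^*)$ and $z\in\mathbf P(v,x,H)$. Then:*

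*(a) some $z'\in\mathbf P(v',x',H')$ satisfies*
$$\|z'-z\|\le\gamma\big(\|v-v'\|+\varepsilon\|x-x'\|+\|H-H'\|\,\|z-x\|\big);$$

*(b) some $z^+\in\mathbf P(v,z,H')$ satisfies $\|z^+-z\|\le\gamma\rho(H,x,z)$.*

**Proof.** We have $z\in\mathbf P(y,x',H')$ for
$$y=v+[f(x')-f(x)-H'(x'-x)]+(H'-H)(z-x),$$
and $y\in B_{a_0}(v^*)$ if $a$ is small. Lemma 2.1 and (5) give (a). For $x'=z$ we have $\|y-v\|=\rho(H,x,z)$, which gives (b). □

**Definition 2.2** *For a finite or infinite sequence with $x_{k+1}\in\mathbf P(v,x_k,H_k)$, write*
$$s_k=x_{k+1}-x_k,\qquad\rho_{k+1}=\rho(H_k,x_k,x_{k+1}).$$
*The sequence is $M$-short if $\|s_k\|\le M\rho_k$ for all its steps with $k\ge1$.*

The number $\rho_k$ is a computable upper bound for the residual $\operatorname{dist}(v,f(x_k)+F(x_k))$. By Corollary 2.1(b), $M$-short steps exist locally for every $M>\operatorname{lip}\mathbf S$. When $\mathbf S$ has a Lipschitzian localization, they are the only local steps.

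## 3. CONTINUITY OF THE NEWTON MAP

Given a modulus $\omega$, a nonincreasing nonnegative sequence $b=\{b_k\}$ and $t\ge0$, define

$$\Phi_\omega(b,t)=\sup_{k\ge0}t_k,\qquad t_0=t,\quad t_{k+1}=b_k\,\omega(t_k).$$

This quantity is nondecreasing in $b$ and in $t$.

**Theorem 3.1** *Let $\nabla f$ have modulus $\omega$. The following are equivalent:*

*(i) The map $\mathbf S$ is Aubin continuous.*

*(ii) There are $a,C>0$ with the following property. Let $x,x'\in B_a(x^*)$, $v,v'\in B_a(v^*)$ and $\xi\in\mathbf N(x,v)\cap B_a(\xi^*)$. Put $b_k=C\sup_{j\ge k}\|s_j\|$. Then there is $\xi'\in\mathbf N(x',v')$, convergent if $\xi$ is convergent, such that*

$$\|\xi-\xi'\|_\infty\le2\,\Phi_\omega\big(b,\ C(\|x-x'\|+\|v-v'\|)\big).\tag{7}$$

**Proof.** (i) ⇒ (ii). Take $\gamma>\max\{1,\operatorname{lip}\mathbf S\}$, $C=4\gamma$ and $\varepsilon=1/C$. Choose $a_1$ so that (4), (5) and Corollary 2.1 apply to points of $B_{a_1}(x^*)$, the derivatives at these points, and parameters in $B_{a_1}(v^*)$. Choose $a$ with $a+8Ca\le a_1$ and $\omega(4Ca)\le1$.

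Let $t=C(\|x-x'\|+\|v-v'\|)$ and $D=\Phi_\omega(b,t)$. We may assume $t>0$. Since $t\le4Ca$ and $b_k\le2Ca$, we have $D\le4Ca$. Thus every point within $2D$ of some $x_k$ lies in $B_{a_1}(x^*)$.

Define $D_0=t$ and $D_{k+1}=\max\{D_k,b_k\omega(D_k)\}$. As long as this sequence increases strictly, it equals $\{t_k\}$. Once two consecutive terms agree it stays constant, because $b$ is nonincreasing. Hence $D_k\le D$ for all $k$.

Set $x_0'=x'$, and suppose that $x_k'$ has been found with $d_k:=\|x_k-x_k'\|\le D_k$. Corollary 2.1(a) gives a Newton step $x'_{k+1}$ for $v'$ with

$$d_{k+1}\le\gamma\|v-v'\|+\tfrac14d_k+\gamma\|s_k\|\omega(d_k)\le\tfrac14\big(t+D_k+b_k\omega(D_k)\big)\le D_{k+1}.$$

This yields $\xi'$ with $\|\xi-\xi'\|_\infty\le D$.

If $\xi$ converges, choose $N\ge1$ with $\|x_j-x_k\|\le D/4$ for $j,k\ge N-1$. Keep $x_0',\dots,x_N'$ and continue instead by Corollary 2.1(b). By (5), $\|s_k'\|\le\|s'_{k-1}\|/4$ for $k\ge N$. Since $\|s'_{N-1}\|\le9D/4$, the new steps have total length at most $3D/4$. By induction all new points satisfy $\|x_k'-x_k\|\le2D$, so the construction is legitimate. The resulting sequence converges and satisfies (7).

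(ii) ⇒ (i). Let $x\in\mathbf S(v)$ with $(v,x)$ near $(v^*,x^*)$, and let $v'$ be near $v^*$. Apply (ii) to the constant sequence at $x$, with $x'=x$. Then $b=0$ and $\Phi_\omega(b,t)=t$. Passing to the limit in (3) shows that the limit of $\xi'$ is a point of $\mathbf S(v')$ within $2C\|v-v'\|$ of $x$. □

If $\omega(t)=Lt$ and $2CaL\le1$, then $\Phi_\omega(b,t)=t$, and we recover [5, Theorems 4.2 and 4.3].

For short sequences the bound can be expressed through $\omega$ alone. For $\omega(r)<1$ and $0\le t\le r$, let

$$r_0=r,\quad r_{k+1}=r_k\omega(r_k),\qquad t_0=t,\quad t_{k+1}=r_k\omega(t_k),\qquad\Psi_{\omega,r}(t)=\sup_{k\ge0}t_k.\tag{8}$$

Here $t_k\le r_k\to0$, and each $t_k$ tends to zero with $t$. Hence $\Psi_{\omega,r}(t)\to0$ as $t\to0$.

**Corollary 3.1** *Let $\nabla f$ have modulus $\omega$, let $\mathbf S$ be Aubin continuous, and let $M>\operatorname{lip}\mathbf S$. There is $K$ such that the following holds for all small $\sigma>0$ and all $x,x'\in B_\sigma(x^*)$, $v,v'\in B_\sigma(v^*)$. The set $\mathbf N(x,v)$ contains an $M$-short sequence with $\|x_1-x^*\|\le(M+1)\sigma$. For each such sequence $\xi$ there is a convergent $\xi'\in\mathbf N(x',v')$ with*

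$$\|\xi-\xi'\|_\infty\le2\,\Psi_{K\omega,\,4K\sigma}\big(K(\|x-x'\|+\|v-v'\|)\big).\tag{9}$$

*If $\mathbf S$ has a Lipschitzian localization, then $\mathbf N(\cdot)\cap B_{a_0}(\xi^*)$ is a function on $B_\sigma(x^*)\times B_\sigma(v^*)$, and its values satisfy (9).*

**Proof.** Let $K=\max\{C,M+2\}$, with $C$ from Theorem 3.1. Take $\sigma$ with $K\omega(4K\sigma)\le1/2$, and let $r_k$ be given by (8) for $K\omega$ and $r=4K\sigma$.

By (4), $\rho_{k+1}\le\|s_k\|\omega(\|s_k\|)$. Induction shows that any $M$-short sequence with the stated first step satisfies $\|s_k\|\le r_k$ and stays in $B_{\sigma+8K\sigma}(x^*)$.

To construct one, use Corollary 2.1 with $\gamma<M$ and $\gamma\varepsilon\le1$. Part (a), applied to $x^*\in\mathbf P(v^*,x^*,A)$, gives the first step. Part (b) gives the others.

Since $b_k\le Kr_k$, estimate (7) implies (9). The last assertion follows by induction from the uniqueness in Lemma 2.1. □

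## 4. LIPSCHITZ AND HÖLDER THRESHOLDS

The function $\Psi$ also gives a lower bound, already for scalar equations with fixed right-hand side.

**Theorem 4.1** *For every modulus $\omega$ there is a $C^1$ function $f:\mathbf R\to\mathbf R$ with $f(0)=0$ and $1/2\le f'\le1$, whose derivative has modulus $\omega$, and there are numbers $\ell_j\downarrow0$ and $z_j\in[\ell_j,2\ell_j]$ with the following property. For every $j$ and $0<t\le\ell_j/2$, the Newton sequences $\xi,\xi'$ for $f(x)=0$ starting at $z_j$ and $z_j-t$ satisfy*

$$\max\{t,\|\xi-\xi'\|_\infty\}\ge\Psi_{\omega/4,\,\ell_j}(t).$$

**Proof.** Choose $\ell_0\in(0,1)$ with $\omega(\ell_0)\le1/2$, and put

$$\ell_{k+1}=2\int_0^{\ell_k/2}\omega(s)\,ds,\qquad z_k=\sum_{i\ge k}\ell_i.$$

Concavity gives $\ell_k\omega(\ell_k)/4\le\ell_{k+1}\le\ell_k/2$. Let $Z=(-\infty,0]\cup\{z_k\mid k\ge0\}\cup[z_0,\infty)$, and define

$$\varphi(x)=\omega(\operatorname{dist}(x,Z)),\qquad f(x)=x-\int_0^x\varphi(s)\,ds.$$

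Then $0\le\varphi\le1/2$, and $\varphi$ has modulus $\omega$ by subadditivity. Also $\varphi(z_k)=0$ and $\int_0^{z_k}\varphi=z_{k+1}$.

The Newton step from $x$ is
$$G(x)=\frac{\int_0^x\varphi-x\varphi(x)}{1-\varphi(x)}.$$
Therefore $G(z_k)=z_{k+1}$ and, for $0\le d\le\ell_k/2$,

$$z_{k+1}-G(z_k-d)=\frac{\int_0^d\omega+(\ell_k-d)\omega(d)}{1-\omega(d)}\ge\tfrac12\ell_k\omega(d).\tag{10}$$

Let $r_k,t_k$ be given by (8) for $\omega/4$ and $r=\ell_j$. Then $t_k\le r_k\le\ell_{j+k}$. Put $d_k=z_{j+k}-x_k'$, so that $d_0=t$. By (10), the inequalities $t_k\le d_k\le\ell_{j+k}/2$ imply $d_{k+1}\ge t_{k+1}$.

So either $d_k\ge t_k$ for all $k$, or there is a first $N$ with $d_N>\ell_{j+N}/2$. In the second case $d_k\ge t_k$ for $k\le N$, and $t_k\le\ell_{j+N+1}<d_N$ for $k>N$. In both cases $\sup_k|d_k|\ge\sup_kt_k$. □

Let $\mathcal P_\omega$ be the class of problems (1) for which $\nabla f$ has modulus $\omega$ and $\mathbf S$ has a Lipschitzian localization. By Corollary 3.1, each of them has a continuous single-valued localization of $\mathbf N$.

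**Theorem 4.2** *(a) This localization is Lipschitz near $(x^*,v^*)$ for every problem in $\mathcal P_\omega$ if and only if $\omega(t)=O(t)$. Moreover, for an individual problem with $F=\{0\}$, $f\in C^1$ and $A$ invertible, $\mathbf N$ has a Lipschitzian localization if and only if $\nabla f$ is Lipschitz near $x^*$.*

*(b) For every problem in $\mathcal P_\omega$ the localization is Hölder near $(x^*,v^*)$, with some positive exponent, if and only if*

$$\omega(t)\le t^{\,1-K/\log\log(1/t)}\quad\text{for some } K \text{ and all small } t>0.\tag{11}$$

*(c) Let $\omega(t)=Lt^\alpha$ with $0<\alpha<1$, and let $\theta=\log(1+\alpha)/\log(1+1/\alpha)$. For every problem in $\mathcal P_\omega$ there is $c>0$ such that data near $(x^*,v^*)$ at a small distance $\delta$ give sequences at distance at most $\exp(-c(\log1/\delta)^\theta)$. For the problem in Theorem 4.1, the reverse bound holds with another constant $c$ for the starting points $z_j$ and $z_j-\delta$, for each $j$ and all small $\delta$.*

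**Proof.** (a) If $\omega(t)\le Lt$, then $\Psi_{K\omega,r}(t)=t$ for small $r$, and Corollary 3.1 applies.

For an equation with $A$ invertible, the first Newton iterate satisfies
$$x_1(x,v^*+w)-x_1(x,v^*)=\nabla f(x)^{-1}w.$$
Suppose $\mathbf N$ has a Lipschitzian localization. Taking the supremum over $w$ on a fixed small sphere shows that $\nabla f(\cdot)^{-1}$, and hence $\nabla f$, is Lipschitz near $x^*$. If $\omega(t)\ne O(t)$, the scalar function with $f(0)=0$ and $f'(x)=1+\omega(|x|)$ violates this condition.

(b) Put $h(T)=T+\log\omega(e^{-T})$. This function is nondecreasing, and (11) says that $h(T)\le KT/\log T$ for large $T$. The condition is unaffected, apart from the value of $K$, if $\omega$ is multiplied by a constant. By Corollary 3.1 and Theorem 4.1, it therefore suffices to study $\Psi_{\omega,r}$ for small $r$. In the variables $E_k=\log(1/r_k)$ and $T_k=\log(1/t_k)$, recursion (8) reads

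$$E_{k+1}=2E_k-h(E_k),\qquad T_{k+1}=T_k-h(T_k)+E_k,$$

and $T_k\ge E_k\ge E_0$.

Suppose that (11) holds, with $K\ge1$. Take $r$ so small that $\log E_0\ge2K$ and the bound on $h$ holds on $[E_0,\infty)$. Then $E_{k+1}\ge\frac32E_k$, so $\Lambda_k:=\log T_k\ge\max\{2K,k/3\}$. From $T_{k+1}\ge T_k(1-K/\Lambda_k)$ we get
$$\Lambda_{k+1}\ge\Lambda_k-2K/\Lambda_k>0,$$
and hence $\Lambda_{k+1}^2\ge\Lambda_k^2-4K$. Consequently

$$\Lambda_0^2\le\Lambda_k^2+4Kk\le\Lambda_k^2+12K\Lambda_k\le(\Lambda_k+6K)^2.$$

Thus $T_k\ge e^{-6K}T_0$ for all $k$. This means that $\Psi_{\omega,r}(t)\le t^{\exp(-6K)}$.

Suppose that (11) fails. Fix $r<1$ with $\omega(r)<1$, and fix $\beta\in(0,1)$. There are arbitrarily large $V$ with $h(V)\ge4V/(\beta\log V)$. Put $N=\lfloor\log V\rfloor$.

Since $E_{k+1}\le2E_k+|h(E_0)|$, we have $E_k=O(2^k)$. As $2^N\le V^{\log2}$, it follows for large $V$ that $E_k\le2V/(\beta\log V)$ for all $k\le N$. Take $T_0=V/\beta$. If $T_k\ge V$ held for all $k\le N$, then

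$$T_N\le\frac V\beta-\frac{2NV}{\beta\log V}\le0,$$

a contradiction. So $\Psi_{\omega,r}(t)>e^{-V}=t^\beta$ for $t=e^{-V/\beta}$. Such $t$ can be arbitrarily small, and $\beta$ was arbitrary. The example of Theorem 4.1 is therefore not Hölder in any neighborhood of the reference point.

(c) With $\lambda=L^{1/\alpha}$, the solution of (8) is

$$t_k=\lambda^{-1}(\lambda r)^{(1+\alpha)^k}(t/r)^{\alpha^k},$$

where $\lambda r<1$. Let $T=\log(r/t)\ge1$ and $k_*=\log T/\log(1+1/\alpha)$. Then $(1+\alpha)^{k_*}=\alpha^{k_*}T=T^\theta$. Hence $\max\{(1+\alpha)^k,\alpha^kT\}$ is at least $T^\theta$ for every $k$, and it is at most $T^\theta/\alpha$ for $k=\lfloor k_*\rfloor$.

Thus, for small $t$, the number $\log(1/\Psi_{\omega,r}(t))$ lies between two positive multiples of $(\log1/t)^\theta$. This holds for every $L$ and every admissible $r$. Corollary 3.1 and Theorem 4.1 complete the proof. □

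## 5. UPDATE RULES

An *update rule* is an operator-valued function $U$ defined near $(A,x^*,x^*)$. It determines the method

$$v\in f(x_k)+H_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad H_{k+1}=U(H_k,x_k,x_{k+1}).\tag{12}$$

The data are now $p=(x_0,H_0,v)$, with reference value $p^*=(x^*,A,v^*)$. Let $\mathbf Q(p)$ be the set of infinite sequences $\{x_1,x_2,\dots\}$ generated by (12).

**Definition 5.1** *The rule $U$ is admissible if it satisfies the following two conditions.*

*(U1) For every $\eta>0$, all pairs of triples sufficiently close to $(A,x^*,x^*)$ satisfy*
$$\rho(H,x,z)\,\|U(H,x,z)-U(H',x',z')\|\le\eta\big(\|z-x\|\,\|H-H'\|+\|x-x'\|+\|z-z'\|\big).$$

*(U2) For every $a>0$ there is $\sigma>0$ with the following property. Let $H_0\in B_\sigma(A)$ and $x_0,x_1\in B_\sigma(x^*)$. Let $x_2,\dots,x_k$ be any points with $\|s_j\|\le\|s_{j-1}\|/2$ for $1\le j<k$. Then the operators $H_{j+1}=U(H_j,x_j,x_{j+1})$, $0\le j<k$, are defined and lie in $B_a(A)$.*

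The factor $\rho$ in (U1) allows $U$ to be discontinuous where the residual vanishes. The points in (U2) all lie in $B_{5\sigma}(x^*)$.

Newton's rule $U=\nabla f(z)$ is admissible when $\nabla f$ is Lipschitz, since $\rho\to0$ at the reference triple. The next two lemmas give admissible rules without that assumption.

For $X=\mathbf R^n$ with standard basis $e_1,\dots,e_n$, define the *difference rule* by

$$U(H,x,z)e_i=\frac{f(z+\rho e_i)-f(z)}{\rho},\qquad\rho=\rho(H,x,z),\tag{13}$$

and by $U(H,x,z)=H$ if $\rho=0$.

**Lemma 5.1** *The difference rule is admissible whenever $f$ is strictly differentiable at $x^*$.*

**Proof.** We use the $\ell^1$ norm on $\mathbf R^n$; another norm changes the estimates only by constant factors. Given $\varepsilon>0$, take triples so close to the reference triple that (6) holds, $H,H'\in B_\varepsilon(A)$, and $\psi=f-A$ is $\varepsilon$-Lipschitz on a ball containing all the points involved.

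Write $U,U',\rho,\rho'$ for the values at the two triples. Then $U,U'\in B_\varepsilon(A)$, which gives (U2). Also
$$\rho(U-A)e_i=\psi(z+\rho e_i)-\psi(z),$$
even if $\rho=0$. From the identity

$$\rho(U-U')=\rho(U-A)-\rho'(U'-A)+(\rho'-\rho)(U'-A)$$

we obtain $\rho\|U-U'\|\le2\varepsilon(\|z-z'\|+|\rho-\rho'|)$. Now (6) gives (U1). □

Next let $X$ be a Hilbert space, and write $y\otimes u$ for the operator $w\mapsto\langle u,w\rangle y$. The *secant rules* are given by $U(H,x,x)=H$ and, for $z\ne x$, by

$$U(H,x,z)=V(H,u,y),\qquad u=\frac{z-x}{\|z-x\|},\quad y=\frac{f(z)-f(x)}{\|z-x\|}.$$

With $\Pi=I-u\otimes u$ and $W=I-(u\otimes y)/\langle y,u\rangle$, the four classical choices are

$$\begin{aligned}
&\text{Broyden:}&V&=H\Pi+y\otimes u,\\
&\text{PSB:}&V&=\Pi H\Pi+y\otimes u+u\otimes y-\langle y,u\rangle\,u\otimes u,\\
&\text{DFP:}&V&=W^*HW+(y\otimes y)/\langle y,u\rangle,\\
&\text{BFGS:}&V^{-1}&=WH^{-1}W^*+(u\otimes u)/\langle y,u\rangle.
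\end{aligned}$$

**Lemma 5.2** *Let $X$ be a Hilbert space, and let $\nabla f$ have a modulus $\omega$ satisfying Dini's condition $\int_0^1\omega(t)t^{-1}dt<\infty$. Then Broyden's rule is admissible. If also $Y=X$ and $\nabla f(x)$ is self-adjoint for $x$ near $x^*$, then the PSB rule is admissible. If, furthermore, $A$ is positive definite and invertible, then the DFP and BFGS rules are admissible.*

**Proof.** For small $\varepsilon_0$, each $V$ is bounded and Lipschitz on

$$\Sigma=\{(H,u,y)\mid \|H-A\|\le\varepsilon_0,\ \|u\|=1,\ \|y-Au\|\le\varepsilon_0\},$$

and $V(A,u,Au)=A$. Indeed, $V$ is formed by sums, products and inversions of bounded Lipschitz maps. The inverted quantities have bounded inverses. For the last inversion in BFGS, this holds because the right side is within $O(\varepsilon_0)$ of $A^{-1}$.

*Proof of (U1).* We may assume $z\ne x$. Put $\Delta=\|x-x'\|+\|z-z'\|$, and let $L$ be a local Lipschitz constant of $f$. If $z'\ne x'$, then
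$$\|z-x\|\,\|u-u'\|\le2\Delta,\qquad\|z-x\|\,\|y-y'\|\le2L\Delta.$$
Consequently, with a fixed constant $C$,

$$\|z-x\|\,\|U-U'\|\le C\big(\|z-x\|\,\|H-H'\|+\Delta\big).$$

This also holds if $z'=x'$, because then $\|z-x\|\le\Delta$ and $U$ is bounded. Now (5) gives (U1).

*Proof of (U2).* For $J=\nabla f(x)$ with $x$ near $x^*$, define

$$|H|_J=\begin{cases}\|H-J\|&\text{for Broyden and PSB},\\ \|J^{-1/2}(H-J)J^{-1/2}\|&\text{for DFP},\\ \|J^{1/2}(H^{-1}-J^{-1})J^{1/2}\|&\text{for BFGS}.\end{cases}$$

For $H$ near $A$, this is Lipschitz in $H$ and comparable with $\|H-J\|$, uniformly in $J$.

When $y=Ju$, the first three rules give for $V-J$, respectively,
$$(H-J)\Pi,\qquad\Pi(H-J)\Pi,\qquad W^*(H-J)W.$$
The fourth gives $V^{-1}-J^{-1}=W(H^{-1}-J^{-1})W^*$. The operator $\Pi$ is an orthogonal projection, and so is $J^{1/2}WJ^{-1/2}$ in the last two cases. Therefore

$$|V(H,u,Ju)|_J\le|H|_J.\tag{14}$$

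Take $x_0,\dots,x_k$ as in (U2), and put $J=\nabla f(x_k)$. For $j<k$ the segment $[x_j,x_{j+1}]$ lies within $4\sigma2^{-j}$ of $x_k$. Hence $\|y_j-Ju_j\|\le\omega(4\sigma2^{-j})$ whenever $s_j\ne0$. As long as $H_j\in B_{\varepsilon_0}(A)$, inequality (14) and the Lipschitz continuity of $V$ give

$$|H_{j+1}|_J\le|H_j|_J+C\omega(4\sigma2^{-j}).$$

Summation yields

$$\|H_{j+1}-A\|\le C'\Big(\sigma+\omega(5\sigma)+\sum_{i\ge0}\omega(4\sigma2^{-i})\Big).$$

The constant $C'$ does not depend on $j$, $k$ or $\sigma$. By Dini's condition the right side tends to zero with $\sigma$. For small $\sigma$ it is below $\min\{a,\varepsilon_0\}$, which closes the induction on $j$. □

## 6. AUBIN CONTINUITY

Below, $p=(x,H,v)$ and $p'=(x',H',v')$, and the data space carries the maximum norm.

**Theorem 6.1** *Let $U$ be admissible and let $\mathbf S$ be Aubin continuous. Let $c>\operatorname{lip}\mathbf S$, $M>\operatorname{lip}\mathbf S$ and $0<\mu\le1$. Then there are $M',\sigma,\beta>0$ such that, for all $p,p'\in B_\beta(p^*)$:*

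*(a) $\mathbf Q(p)$ contains an $M$-short sequence with $x_1\in B_\sigma(x^*)$, and every such sequence converges to a point of $\mathbf S(v)$;*

*(b) for every such sequence $\xi$ there is an $M'$-short sequence $\xi'\in\mathbf Q(p')$ that converges to a point of $\mathbf S(v')$ and satisfies*

$$\|\xi-\xi'\|_\infty\le c\|v-v'\|+\mu\big(\|x-x'\|+\|H-H'\|\big).\tag{15}$$

*Conversely, if $U$ is admissible and (b) holds for some positive values of the constants, then $\mathbf S$ is Aubin continuous and $\operatorname{lip}\mathbf S\le c$.*

**Proof.** *Choice of constants.* Fix $\gamma$ with $\operatorname{lip}\mathbf S<\gamma<\min\{c,M\}$. Choose $\tau\in(0,1]$, then $M'$, then $\varepsilon>0$, so that

$$6M\tau\le1,\qquad\gamma(1+6M\tau)\le c(1-\gamma\tau),\qquad M'=2M+2/\tau,$$
$$M'\varepsilon\le\tfrac12,\qquad6(M+1)\varepsilon\le\mu\tau.$$

Choose $a\le a_0$ so that (5), (6), Corollary 2.1 and (U1) with $\eta=\varepsilon$ hold in the balls of radius $a$. Take $\sigma$ with $10\sigma\le a$ and $2\sigma\le\varepsilon$, such that (U2) holds for $a$ with $2\sigma$ in place of $\sigma$. Finally, take $\beta\le\sigma$ so small that $\gamma(1+\varepsilon)\beta\le\sigma$ and the right side of (15) is at most $\sigma$ on $B_\beta(p^*)$.

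Consider any finite or infinite $M'$-short sequence with data in $B_\beta(p^*)$ and $x_1\in B_{2\sigma}(x^*)$. By (5), (U2) and induction, its terms satisfy

$$x_k\in B_a(x^*),\qquad H_k\in B_a(A),\qquad\|s_k\|\le\tfrac12\|s_{k-1}\|.\tag{16}$$

If the sequence is infinite, it therefore converges and $\rho_k\to0$. Its limit solves the inclusion because $F$ has closed graph.

*Proof of (a).* Corollary 2.1(a), applied to $x^*\in\mathbf P(v^*,x^*,A)$, gives a first iterate in $B_\sigma(x^*)$. Corollary 2.1(b) and (16) then give all further steps.

*Proof of (b).* We follow $\xi$ until the residual is small compared with the perturbation, and then finish with short steps. Assume $p\ne p'$. Let $D$ be the right side of (15) divided by $1+6M\tau$, and let $B=2D/\mu$. Our choices give

$$\max\{D,\ \|x-x'\|+\|H-H'\|\}\le B,\qquad\gamma\|v-v'\|\le(1-\gamma\tau)D,\qquad3(M+1)\varepsilon B\le\tau D.$$

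Put $d_k=\|x_k-x'_k\|$ and $w_k=\|H_k-H_k'\|\,\|s_k\|$. Note that $d_0\le B$ and $w_0\le2\sigma B\le\varepsilon B$. We construct an $M'$-short initial part of $\xi'$ that satisfies, for $k\ge1$,

$$d_k\le D,\qquad w_k\le3M\varepsilon B,\qquad|\rho_k-\rho_k'|\le\tau D.\tag{17}$$

Suppose that $x'_0,\dots,x'_k$ have been constructed, and that $k=0$ or $\rho_k'>\tau D$. In either case $d_k\le B$ and $w_k\le(3M+1)\varepsilon B\le B$. Corollary 2.1(a) gives $x'_{k+1}\in\mathbf P(v',x_k',H_k')$ with

$$d_{k+1}\le\gamma(\|v-v'\|+\varepsilon B+w_k)\le\gamma\|v-v'\|+\gamma\tau D\le D.$$

For $k=0$ this gives $x_1'\in B_{2\sigma}(x^*)$. For $k\ge1$ we have $\rho_k\le2\rho_k'$ by (17), so

$$\|s_k'\|\le M\rho_k+2D\le(2M+2/\tau)\rho_k'=M'\rho_k'.$$

Thus the extended sequence is $M'$-short and satisfies (16). Since $\xi$ is $M$-short, (U1) gives

$$w_{k+1}\le M\rho_{k+1}\|H_{k+1}-H'_{k+1}\|\le M\varepsilon(w_k+d_k+d_{k+1})\le3M\varepsilon B.$$

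By (6),
$$|\rho_{k+1}-\rho'_{k+1}|\le w_k+2\varepsilon B\le\tau D.$$
This proves (17) for $k+1$.

The residuals of an infinite $M'$-short sequence tend to zero. So the construction reaches a first $N\ge1$ with $\rho_N'\le\tau D$, and then $\rho_N\le2\tau D$. From $x_N'$ onward use Corollary 2.1(b), so that $\|s_k'\|\le M\rho_k'$ for $k\ge N$. By (16),

$$\sum_{k\ge N}\|s_k\|\le2M\rho_N\le4M\tau D,\qquad\sum_{k\ge N}\|s'_k\|\le2M\rho'_N\le2M\tau D.$$

Hence $\|\xi-\xi'\|_\infty\le(1+6M\tau)D$, which is (15).

*The converse.* Let $x\in\mathbf S(v)$ with $(v,x)$ near $(v^*,x^*)$, and let $v'$ be near $v^*$. The constant sequence at $x$ belongs to $\mathbf Q(x,A,v)$ by (U2), and it is $M$-short. Apply (b) with $p'=(x,A,v')$ and pass to the limit in (15). □

**Remark 6.1** The restriction to short sequences cannot simply be omitted. Let $X=Y=\mathbf R$, $f(x)=x$ and $F(x)=-Z$, where $Z=\{0\}\cup\{1/j\mid j\ge1\}$. Then $\mathbf S(v)=v+Z$ is Aubin continuous at $(0,0)$.

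For Broyden's rule and an irrational $h$ near $1$, the set $\mathbf Q(0,h,0)$ contains $\{0,1/(jh),0,0,\dots\}$ for every $j$. For the data $(0,h,v')$ with $v'>0$, the first step is nonzero, so $H_1'=1$ and $x_2'\in v'+Z$. Since $1/(jh)\notin Z$, the distance $|x_2'-1/(jh)|$ stays away from zero as $v'\to0$. Thus the full map $\mathbf Q$ is not Aubin continuous.

The difference rule achieves this stability without loss in the R-order of convergence.

**Corollary 6.1** *For the rule (13), let $\bar x$ be the limit of one of the sequences in Theorem 6.1. Then $\|x_k-\bar x\|=O(\rho_k)$. If $f$ is Fréchet differentiable at $\bar x$, then $\rho_{k+1}=o(\rho_k)$. If*
$$f(x)-f(\bar x)-\nabla f(\bar x)(x-\bar x)=O(\|x-\bar x\|^{1+\alpha})$$
*for some $\alpha\in(0,1]$, then $\rho_{k+1}=O(\rho_k^{1+\alpha})$.*

**Proof.** By (16), $\|x_k-\bar x\|\le2M'\rho_k$. If some $\rho_k=0$, the sequence is constant from then on and there is nothing to prove.

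Otherwise, the points $x_k$, $x_{k+1}$ and $x_k+\rho_ke_i$ lie within $O(\rho_k)$ of $\bar x$. Let $\vartheta_k$ be the largest norm, at these points, of the first-order Taylor remainder of $f$ at $\bar x$. By (13), $\|H_k-\nabla f(\bar x)\|=O(\vartheta_k/\rho_k)$. Therefore

$$\rho_{k+1}\le2\vartheta_k+\|H_k-\nabla f(\bar x)\|\,\|s_k\|=O(\vartheta_k).$$

Both claims follow. □

## 7. LIPSCHITZIAN LOCALIZATION

When solutions are locally unique, no restriction on the steps is needed.

**Theorem 7.1** *Let $U$ be admissible. The following are equivalent:*

*(i) The map $\mathbf S$ has a Lipschitzian localization at $(v^*,x^*)$.*

*(ii) The map $\mathbf Q$ has a Lipschitzian localization at $(p^*,\xi^*)$.*

*In this case, for $p$ near $p^*$, the localized sequence converges to the unique solution of (1) near $x^*$. For each $c>\operatorname{lip}\mathbf S$ and $\mu>0$, the localization satisfies (15) in some neighborhood of $p^*$. It does not do so for any $c<\operatorname{lip}\mathbf S$.*

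**Proof.** (i) ⇒ (ii). The sequences $\xi,\xi'$ in the proof of Theorem 6.1 satisfy (16) with $a\le a_0$. By Lemma 2.1 and induction, they are the only elements of $\mathbf Q(p)$ and $\mathbf Q(p')$ in $B_{a_0}(\xi^*)$. This gives (ii), the convergence assertion and (15). The converse argument in Theorem 6.1, with constant sequences, shows that $c<\operatorname{lip}\mathbf S$ is impossible.

(ii) ⇒ (i). We first prove local uniqueness. Suppose that $x\ne z$ belong to $\mathbf S(v)$, with $x,z$ near $x^*$ and $v$ near $v^*$. Choose a linear functional $\phi$ of norm one with $\phi(z-x)=\|z-x\|$, and put

$$H=A+\frac{f(z)-f(x)-A(z-x)}{\|z-x\|}\,\phi(\cdot).$$

By strict differentiability, $H$ is near $A$. Also $f(x)+H(z-x)=f(z)$. Hence both $\{x,x,\dots\}$ and $\{z,z,\dots\}$ belong to $\mathbf Q(x,H,v)$; their operators are defined by (U2). This contradicts (ii).

For existence, let $q(y)$ be the first term of the localized sequence for the data $(x^*,A,y)$. Then $q(v^*)=x^*$, the function $q$ is Lipschitz near $v^*$ with some constant $L>0$, and $q(y)\in\mathbf P(y,x^*,A)$.

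On a small ball around $x^*$, the function $R(x)=f(x)-f(x^*)-A(x-x^*)$ is $1/(2L)$-Lipschitz. For $v$ near $v^*$, the map $x\mapsto q(v-R(x))$ sends this ball into itself and is a contraction with constant $1/2$. Its fixed point belongs to $\mathbf S(v)$ and is $2L$-Lipschitz in $v$. Together with local uniqueness, this proves (i). □

We return to problem (2). Let $g\in C^2$, let $x^*$ be stationary for $v^*$, and let $\mathcal K$ be the critical cone, that is, the set of vectors tangent to $\Omega$ at $x^*$ and orthogonal to $v^*-\nabla g(x^*)$. The strong second-order sufficient condition is

$$\langle u,\nabla^2g(x^*)u\rangle>0\quad\text{for all nonzero }u\in\mathcal K-\mathcal K.\tag{18}$$

It implies that the stationary point map $\mathbf S$ has a Lipschitzian localization; see [12] and [7, Section 2G]. Lemmas 5.1 and 5.2 and Theorems 4.2 and 7.1 now give the following.

**Corollary 7.1** *Let $g\in C^2$ satisfy (18). Then the iteration map of SQP with the difference rule (13) has a Lipschitzian localization. If $\nabla^2g$ is Hölder continuous, the same is true for the Broyden and PSB rules. If in addition $\nabla^2g(x^*)$ is positive definite, it is true for the DFP and BFGS rules.*

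*In contrast, for each $\alpha\in(0,1)$ there is a strongly convex $g\in C^{2,\alpha}(\mathbf R)$ for which, with $\Omega=\mathbf R$, the iteration map of SQP with exact second derivatives is not Hölder continuous in any neighborhood of $(x^*,v^*)$.*

For the last assertion, take for $g$ a primitive of the function in Theorem 4.1 with $\omega(t)=t^\alpha$.

## References

[1] F.J. Aragón Artacho, A. Belyakov, A.L. Dontchev and M. López (2014), Local convergence of quasi-Newton methods under metric regularity, *Comput. Optim. Appl.*, 58, pp. 225–247.

[2] F.J. Aragón Artacho, A.L. Dontchev, M. Gaydu, M.H. Geoffroy and V.M. Veliov (2011), Metric regularity of Newton's iteration, *SIAM J. Control Optim.*, 49, pp. 339–362.

[3] C.G. Broyden, J.E. Dennis and J.J. Moré (1973), On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, 12, pp. 223–245.

[4] T. Cunis and I. Kolmanovsky (2024), Input-to-state stability of Newton methods for generalized equations in nonlinear optimization, arXiv:2403.16165.

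[5] A.L. Dontchev (2000), Lipschitzian stability of Newton's method for variational inclusions, in *System Modelling and Optimization: Methods, Theory and Applications*, Kluwer, Boston, pp. 119–147.

[6] A.L. Dontchev and R.T. Rockafellar (2010), Newton's method for generalized equations: a sequential implicit function theorem, *Math. Programming*, 123, pp. 139–159.

[7] A.L. Dontchev and R.T. Rockafellar (2014), *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York.

[8] A. Fischer (2002), Local behavior of an iterative framework for generalized equations with nonisolated solutions, *Math. Programming*, 94, pp. 91–124.

[9] A. Griewank, C. Bischof, G. Corliss, A. Carle and K. Williamson (1993), Derivative convergence for iterative equation solvers, *Optim. Methods Softw.*, 2, pp. 321–355.

[10] J.M. Ortega and W.C. Rheinboldt (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

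[11] A. Piétrus (2000), Does Newton's method for set-valued maps converges uniformly in mild differentiability context?, *Rev. Colombiana Mat.*, 34, pp. 49–56.

[12] S.M. Robinson (1980), Strongly regular generalized equations, *Math. Oper. Res.*, 5, pp. 43–62.
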